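\documentclass[oneside,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\dbar}{\bar\partial}
\newcommand{\Mgf}{M_{\mathrm{gf}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\begin{document}

\title[The Price of Exact Individual and Group Fairness]{The Price of Exact Individual and Group Fairness in Matching Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A lottery over matchings can give every edge its due probability while each of its outcomes neglects some group of edges.
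We determine how much probability must be given up to be exactly fair in both respects.
Consider a lottery over the matchings of a graph, or more generally over the matroid matchings of a matroid representable over~$\C$, and any number of disjoint groups with positive integer quotas~$r_i$.
Suppose that the expected number of selected members of each group~$i$ is at least $r_i+\sqrt{r_i}+Cr_i^{1/3}$, where $C$ is an absolute constant.
We prove that there is a second lottery in which every outcome meets every quota exactly, the probabilities within each group are scaled by a common factor, and all other probabilities are unchanged.
No bound below $r_i+\sqrt{r_i}$ suffices, even for one group in a bipartite graph.
It follows that uniform individual fairness can be combined with proportional representation in every outcome at a relative cost of at most $(1+o(1))\mu^{-1/2}$, where $\mu$ is the smallest expected group count.
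For matchings in graphs, and with a larger constant in front of~$\sqrt{r_i}$, we compute the lottery in polynomial time.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
When not everyone can be served, drawing lots is a natural way to treat people equally.
Only one outcome of the lottery is ever implemented, however, and that outcome will be judged as well.
Think of an international kidney exchange program in which the possible exchanges are classified by the countries involved.
A lottery may give each exchange a fair chance, and each class a fair number of exchanges on average.
A country that receives nothing in the actual draw will still object.

Hojny, Spieksma and Wessel~\cite{HSW} study these two requirements in a common framework.
Their measure of \emph{uniform fairness}, $p_U$, is the largest probability with which a lottery can select every individual.
Their \emph{ex-post group fairness} constraints restrict the number of members of each group in every outcome.
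They show that the two can be optimized together in polynomial time when the individuals are the vertices of a matching problem and the number of groups is constant.
When the individuals are the edges, they observe that two groups already lead to \textsc{Exact-Matching}.
With many groups, even finding one group-fair matching is NP-hard, because this includes three-dimensional matching.

This leaves two central questions.
When does a lottery exist that is exactly fair both to individuals and to groups?
How much individual probability do the group constraints cost?
We show that, for disjoint groups, the answers depend neither on the size of the instance nor on the number of groups.
A group with quota~$r$ needs an expected surplus of about~$\sqrt r$, and nobody outside the groups has to pay.

Our results apply to \emph{parity systems}, the solution sets of matroid matching problems represented over~$\C$.
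These include the matchings of every graph.
Our contributions, all for pairwise disjoint groups, are as follows.
\begin{itemize}
\item If a lottery selects in expectation at least $r_i+\sqrt{r_i}+O(r_i^{1/3})$ members of each group~$i$, then another lottery always selects exactly~$r_i$ members. It preserves the ratios of the probabilities within each group, and the probabilities themselves outside the groups (Theorem~\ref{thm:main}).
\item The term $\sqrt{r_i}$ is optimal, including its coefficient (Theorem~\ref{thm:lower}).
\item Proportional representation in every outcome reduces $p_U$ by a fraction of at most $(1+o(1))\mu^{-1/2}$, where $\mu$ is the smallest expected group count. This is asymptotically optimal up to a factor~$\sqrt2$ (Corollary~\ref{cor:uniform}).
\item For matchings in graphs, a surplus of $C'\sqrt{r_i}$, with $C'$ an absolute constant, allows us to compute the lottery in polynomial time for any number of groups (Theorem~\ref{thm:alg}).
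\end{itemize}

The paper is structured as follows.
After fixing notation and listing the problems we cover, we discuss earlier work in Section~\ref{sec:related}.
Section~\ref{sec:model} states the main theorem and proves the lower bounds.
In Section~\ref{sec:group} we show that the count of every group can be fixed at the cost of a single element.
This step, which is responsible for the optimal coefficient, uses complex geometry.
Section~\ref{sec:individual} shares that cost fairly among the members of each group.
Section~\ref{sec:complexity} gives the algorithm, and Section~\ref{sec:conclusion} lists open questions.

\subsection{Notation and Terminology}\label{sec:notation}
As in~\cite{HSW}, a \emph{set system} $(A,M)$ consists of a finite ground set~$A$ and a family~$M$ of subsets, the \emph{solutions}.
A \emph{lottery} is a probability distribution on~$M$, and its \emph{outcomes} are the solutions of positive probability.
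Its \emph{marginal vector} $x\in[0,1]^A$ lists the probability that each element is selected.
The marginal vectors form the polytope $P(M)$, the convex hull of the incidence vectors of the solutions.
For $H\subseteq A$ we write $x(H)=\sum_{a\in H}x_a$ and call this the \emph{mass} of~$H$.

We call $(A,M)$ a \emph{parity system} if each $a\in A$ can be assigned two vectors $u_a,v_a$ in a finite-dimensional complex vector space~$\cV$ so that
\[
m\in M\quad\Longleftrightarrow\quad\text{the $2|m|$ vectors $u_a,v_a$ with $a\in m$ are linearly independent.}
\]
Subsets of solutions are solutions.
Hence $x\in P(M)$ and $0\le y\le x$ imply $y\in P(M)$.

Direct sums of parity systems are parity systems.
We may also \emph{split} an element into several copies with the same two vectors, and divide its probability among them in any way.
No solution contains two copies, so a lottery on the split system induces one on the original system.

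\subsection{Problems and Applications}\label{sec:applications}
Our main example is \emph{fair matching for edges} in a graph $(V,E)$, which need not be bipartite or simple.
Take $A=E$ and $\cV=\C^V$, and assign to each edge the unit vectors of its endpoints.
Here $p_U=1/\chi'_f$, where $\chi'_f$ is the fractional edge coloring number~\cite{HSW}.
A group may consist of the kidney exchanges between two given countries, or of the links of one operator in a wireless network.

Subgraphs with degree at most $b_v$ at each vertex~$v$ also form a parity system.
To see this, give $v$ its own space~$\C^{b_v}$, and give each incident edge a generic vector in it.
Further examples are the common independent sets of two matroids representable over~$\C$, and the forests of a $3$-uniform hypergraph.
See Lov\'asz~\cite{Lovasz} for more applications of matroid matching.

\section{Related Work}\label{sec:related}
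Budish et al.~\cite{BCKM} show that a random assignment can be implemented with exact marginals and exact ex-post quotas when the constraints form two laminar families.
In a bipartite matching problem the two sides already use up both families, so arbitrary groups of edges are not covered.
Akbarpour and Nikzad~\cite{AN} satisfy additional constraints approximately.
Individual and group fairness have also been combined for rankings by Garc\'ia-Soriano and Bonchi~\cite{GB}, and for bipartite assignments with quotas at each platform by Panda et al.~\cite{PLN}.

The closest result on lotteries with arbitrary groups is due to Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ}.
For matchings and matroid intersection, they scale the marginals by $1-\epsilon$ and obtain Chernoff-type bounds for every group.
These bounds control a group approximately and with high probability, whereas we fix all groups exactly in every outcome.
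For quotas equal to one, Aharoni, Berger and Ziv~\cite{ABZ} obtain a uniform lottery over independent transversals when the groups have size twice the maximum degree of the conflict graph.

A second line of work asks for a single solution that represents all groups.
Aharoni et al.~\cite{AABCKLZ} find one for independent sets in paths and cycles.
Aharoni et al.~\cite{ABKZ} conjecture that, for two matroids, each group need only lose one element of its rounded proportional share.
Grandoni et al.~\cite{GRSZ} and Hogan et al.~\cite{HST} use necklace splitting for matchings and obtain errors that are quadratic in the number of constraints.
Balasubramanian et al.~\cite{BKV} round fractional bipartite $b$-matchings and common independent sets in polynomial time, with a loss of $O(\log|A|)$ in each weighted group.
These results give no guarantee to individuals.

We use several known ideas.
Encoding matroid matchings by generic $2$-forms goes back to Lov\'asz~\cite{LovaszDet}, and Lemma~\ref{lem:exact} is standard in the theory of pure spinors~\cite{Chevalley}.
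Theorem~\ref{thm:span} is in the spirit of Skoda's $L^2$ division theorem~\cite{Skoda}, but produces constant coefficients.
Its proof is modeled on division formulas such as those of Andersson~\cite{Andersson}.
Our algorithm combines the cutting of alternating paths from~\cite{CVZ} with Beck--Fiala rounding~\cite{BF} and repeated halving~\cite{LSV}, which is also used in~\cite{BKV}.

\section{A Framework for Exact Individual and Group Fairness}\label{sec:model}
Let $G_1,\dots,G_k\subseteq A$ be pairwise disjoint \emph{groups}, which need not cover~$A$.
Let $r_1,\dots,r_k$ be positive integers, the \emph{quotas}, and put
\[
\Mgf=\{m\in M: |m\cap G_i|=r_i\text{ for all }i\}.
\]
If the quotas obey given absolute and relative constraints in the sense of~\cite{HSW}, then so does every solution in~$\Mgf$.

Let $x\in P(M)$ describe the probabilities to which the individuals are entitled, with $x(G_i)>0$ for all~$i$.
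It may come from uniform fairness, from Rawlsian justice, or from any other criterion.
Define
\[
x^\circ_a=\begin{cases} r_i\,x_a/x(G_i),&\text{if }a\in G_i,\\ x_a,&\text{if $a$ is in no group.}\end{cases}
\]
A \emph{stratified lottery} for $x$ is a lottery with marginal vector~$x^\circ$ whose outcomes all lie in~$\Mgf$.
The following is our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property.
Let $(A,M)$ be a parity system, let $x\in P(M)$, and let $G_1,\dots,G_k$ be disjoint groups with
\[
x(G_i)\ge r_i+\sqrt{r_i}+C\,r_i^{1/3}\qquad\text{for all }i.
\]
Then there is a stratified lottery for~$x$.
\end{theorem}

The proof is completed in Section~\ref{sec:individual}.
The first two terms of the bound are needed already for a single group.

\begin{theorem}\label{thm:lower}
Let $r\ge1$ be an integer and let $r\le\mu<r+\sqrt r$.
There are a bipartite graph, a point $x$ in its matching polytope, and one group of mass~$\mu$ and quota~$r$, for which no stratified lottery exists.
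\end{theorem}
\begin{proof}
Put $d=\mu-r$.
Take $r-1$ isolated edges and a cycle with $2(r+1)$ edges.
The group consists of the isolated edges and one of the two perfect matchings of the cycle.
Let $x$ be the marginal vector of the following lottery.
It always selects the isolated edges.
On the cycle it selects the group's perfect matching with probability $(d+1)/(r+1)$, and the other one otherwise.
The group has mass $(r-1)+(d+1)=\mu$.

A matching in $\Mgf$ has between $1$ and $r$ group edges on the cycle.
It is therefore not perfect on the cycle, and has at most $r$ edges there.
Under $x^\circ$ the cycle has mass $r+1-(d+1)d/\mu$.
A stratified lottery thus requires $(d+1)d\ge r+d$, that is, $d\ge\sqrt r$.
\end{proof}

\begin{example}
No result like Theorem~\ref{thm:main} holds for all independence systems.
For the independent sets of $K_{n,n}$ we have $p_U=1/2$.
If the groups are the two sides, then each has mass~$n/2$, but no solution meets both.
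\end{example}

\subsection{Uniform Fairness}
Call a lottery \emph{perfectly fair at level~$p$} if it selects each element with probability exactly~$p$, and every outcome has $\lfloor p|G_i|\rfloor$ or $\lceil p|G_i|\rceil$ members of each group~$G_i$.

\begin{corollary}\label{cor:uniform}
Consider a parity system with disjoint groups, and suppose that $\mu=p_U\min_i|G_i|$ is positive.
There is a perfectly fair lottery at every level $p$ with
\[
0<p\le\bigl(1-\mu^{-1/2}-(C+1)\mu^{-2/3}\bigr)\,p_U .
\]
For arbitrarily large $\mu$ there are bipartite matching instances with two groups in which a perfectly fair lottery requires $p\le\bigl(1-(1-o(1))(2\mu)^{-1/2}\bigr)p_U$.
\end{corollary}
\begin{proof}
Let $x_a=p_U$ for all~$a$, let $\mu_i=p_U|G_i|$, and let $r_i=\lceil p|G_i|\rceil$.
The hypothesis forces $\mu>1$, and it gives $r_i\le\mu_i-\sqrt{\mu_i}-C\mu_i^{1/3}$.
So Theorem~\ref{thm:main} applies, and each $a\in G_i$ is selected with probability $r_i/|G_i|$.
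With probability $r_i-p|G_i|$, remove a uniformly random selected member of~$G_i$.
Keep each selected element outside the groups with probability $p/p_U$.
The resulting lottery is perfectly fair.

For the second part, let $L\ge4$ be even, $\mu=L(L/2-1)$, and $n=\mu-L/2$.
Take a cycle with $2L$ edges and $2n$ further components that are paths with two edges.
Each group consists of one perfect matching of the cycle and $n$ of the paths.
Then $p_U=1/2$ and $|G_i|=2\mu$.
If $2p\mu\ge n+1$, every outcome has cycle edges from both groups.
It then has at most $L-1$ cycle edges, so $2p\le1-1/L$.
Otherwise $2p<(n+1)/\mu=1-1/L$.
Finally, $L=(1+o(1))\sqrt{2\mu}$.
\end{proof}

\subsection{Reduction to a Weighted Problem}\label{sec:reduction}
The following four observations serve both Theorem~\ref{thm:main} and the algorithm.

\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item\label{R1} Scaling $x$ down on a group does not change~$x^\circ$.
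So we may lower $\mu_i\coloneqq x(G_i)$ to any positive value.
We may also delete the elements with $x_a=0$.

\item\label{R2} If we increase the constant in the hypothesis, we may assume that all quotas are at least a fixed integer~$r_0$.
Indeed, raise the smaller quotas to~$r_0$ and take a stratified lottery.
Draw one uniformly random $j\in\{1,\dots,r_0\}$.
In each raised group, order the $r_0$ selected elements cyclically and keep $r_i$ consecutive ones, starting at position~$j$.
This is a stratified lottery for the original quotas.

\item\label{R3} By the separating hyperplane theorem, a stratified lottery exists if, for every $w\in\R^A$, some $m\in\Mgf$ satisfies $w(m)\ge w\cdot x^\circ$.
Adding a constant to $w$ on a group changes both sides by the same amount.

\item\label{R4} Given $w$, we identify $G_i$ with the interval $[0,\mu_i)$.
Each $a\in G_i$ occupies a subinterval of length~$x_a$, in order of nonincreasing weight.
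Thus $w$ becomes a nonincreasing step function.
By splitting elements, we may cut the interval at finitely many points and treat the parts as sets of elements.
By~\ref{R3}, we may assume that $w\ge0$ to the left of any one chosen point and $w\le0$ to its right.
If $W_i^+$ and $W_i^-$ denote the integrals of $|w|$ over these two sides, then
\begin{equation}\label{eq:target}
\sum_{a\in G_i}w_ax_a^\circ=\frac{r_i}{\mu_i}\,(W_i^+-W_i^-).
\end{equation}
\end{enumerate}

\section{Group Fairness}\label{sec:group}
In this section we prove that the number of selected elements in each of several disjoint sets can be controlled at the cost of one unit of mass per set.

\begin{theorem}\label{thm:unit}
Let $(A,M)$ be a parity system, let $x\in P(M)$, and let $H_1,\dots,H_k\subseteq A$ be disjoint.
Let $b_i\ge0$ and $n_i\ge1$ be integers with $n_i\,x(H_i)\ge b_i+1$.
Then there is a lottery with marginal vector $y\le x$ such that
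\begin{enumerate}[label=(\roman*)]
\item every outcome has at most $b_i$ elements of $H_i$, and $y(H_i)=b_i/n_i$, for all $i$;
\item $y_a=x_a$ for every $a\notin H_1\cup\dots\cup H_k$.
\end{enumerate}
\end{theorem}

If $n_i=1$, then every outcome has exactly $b_i$ elements of~$H_i$.
Larger values of $n_i$ are meant for sets of small mass, where the lost unit is shared by $n_i$ draws.
In particular, some solution has at least $\lfloor x(H_i)\rfloor-1$ elements in every~$H_i$.
This includes the conjecture of~\cite{ABKZ} for matroids representable over~$\C$.

The proof has three steps.
We first show that certain polynomials are linear combinations of the coordinates of the exponential of a $2$-form.
Applied to a monomial, this gives one solution with prescribed counts.
A solution for many copies of the system then gives a lottery.

\subsection{Exponentials of $2$-Forms}\label{sec:forms}
Let $n=\dim\cV$, and let $S=\bigwedge\cV$ be the exterior algebra.
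Give $S$ the Hermitian norm for which the wedge products of a fixed basis are orthonormal.
Let $\varepsilon\colon S\to\C$ be the projection to degree zero.
For $\omega_1,\dots,\omega_k\in\bigwedge^2\cV$ and $z\in\C^k$, put
\[
\psi(z)=\exp(z_1\omega_1+\dots+z_k\omega_k)\in S.
\]
This is a polynomial in $z$ with $\varepsilon(\psi(z))=1$, so $\|\psi(z)\|\ge1$.

\begin{theorem}\label{thm:span}
Let $g$ be a polynomial on $\C^k$ with $\int_{\C^k}|g|^2\,\|\psi\|^{-2}<\infty$.
Then there is a linear functional $\lambda$ on $S$ such that $g(z)=\lambda(\psi(z))$ for all $z$.
\end{theorem}

We begin with the linear algebra.
Let $\cW=\cV^*\oplus\cV$.
For $\phi\in\cV^*$, let $\iota_\phi$ denote contraction with~$\phi$, an antiderivation of~$S$.
An element $u=(\phi,v)\in\cW$ acts on $S$ by
\[
\gamma(u)\xi=\iota_\phi\xi-v\wedge\xi,\qquad\text{so that}\qquad\gamma(u)^2=-\phi(v).
\]
Call a subspace $L\subseteq\cW$ \emph{Lagrangian} if it has dimension~$n$ and $\phi(v)=0$ for all $(\phi,v)\in L$.
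Let $\cC^j(L)$ be the space of homogeneous polynomial maps $L\to S$ of degree~$j$.
Define $D\colon\cC^j(L)\to\cC^{j+1}(L)$ by $(DF)(u)=\gamma(u)F(u)$.
For Lagrangian $L$ we have $D^2=0$.
Let $\cN(L)$ be the kernel of $D$ on $\cC^0(L)=S$.

\begin{lemma}\label{lem:exact}
If $L$ is Lagrangian, then $\dim\cN(L)=1$, and the sequence
\begin{equation}\label{eq:complex}
0\to\cN(L)\to\cC^0(L)\xrightarrow{D}\cC^1(L)\xrightarrow{D}\cC^2(L)\to\cdots
\end{equation}
is exact.
\end{lemma}
\begin{proof}
The quadratic form $\phi(v)$ is nondegenerate, so $L$ has a Lagrangian complement.
Dual bases of $L$ and of this complement act by operators $\gamma_1,\dots,\gamma_n$ and $\gamma'_1,\dots,\gamma'_n$ with $\gamma_b\gamma'_c+\gamma'_c\gamma_b=\delta_{bc}$, and all other anticommutators vanish.
The operators $\Pi_b=\gamma'_b\gamma_b$ are commuting projections with $\ker\Pi_b=\ker\gamma_b$.
Conjugation by $\gamma_b+\gamma'_b$ takes $\Pi_b$ to $1-\Pi_b$ and fixes the other projections.
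Hence the $2^n$ joint eigenspaces have equal dimension, which is one because $\dim S=2^n$.
One of them is $\cN(L)$.

In the corresponding coordinates $y_1,\dots,y_n$ on $L$, we have $D=\sum_by_b\gamma_b$.
Put $D'=\sum_b\gamma'_b\,\partial/\partial y_b$.
On $\cC^j(L)$, the operator $DD'+D'D$ equals $j+\sum_b\Pi_b$.
It commutes with $D$ and is invertible for $j\ge1$, which proves exactness.
\end{proof}

For $u=(\phi,v)\in\cW$ put $\nu_i(u)=\iota_\phi\omega_i\in\cV$, and note that $\iota_\phi\nu_i(u)=0$.
Hence, for every $\zeta\in\C^k$, the subspace
\[
L_\zeta=\Bigl\{\Bigl(\phi,\ \sum_i\zeta_i\,\iota_\phi\omega_i\Bigr):\phi\in\cV^*\Bigr\}
\]
is Lagrangian.
For $J\subseteq\{1,\dots,k\}$ write $\nu_J=\bigwedge_{i\in J}\nu_i$.
For fixed $z$, the map $\nu_J\wedge\psi(z)$ restricts to an element of $\cC^{|J|}(L)$ for every~$L$.
Since $\iota_\phi\psi(z)=\sum_iz_i\nu_i\wedge\psi(z)$, we have
\begin{equation}\label{eq:chain}
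D\bigl(\nu_J\wedge\psi(z)\bigr)=\sum_i(z_i-\zeta_i)\,\nu_i\wedge\nu_J\wedge\psi(z)\qquad\text{on }L_\zeta.
\end{equation}
Taking $J=\varnothing$ and $z=\zeta$ shows that $\psi(\zeta)$ spans $\cN(L_\zeta)$.

We need three standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} An irreducible complex projective variety is the image of a smooth irreducible projective variety under a morphism that is an isomorphism over the smooth locus~\cite{Hironaka}.
\item\label{F2} A locally square-integrable function on a connected complex manifold that is holomorphic outside a proper analytic subset extends holomorphically across that subset~\cite[Chapter~VIII]{Demailly}.
\item\label{F3} If the rows of an augmented first-quadrant double complex are exact, then the inclusion of the augmenting column in the total complex is an isomorphism on cohomology~\cite[\S8]{BottTu}.
\end{enumerate}

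\begin{proof}[Proof of Theorem~\ref{thm:span}]
We construct a linear functional $\tau$ whose value on $\nu_1\wedge\dots\wedge\nu_k\wedge\psi(z)$ is a fixed nonzero multiple of~$g(z)$.

\emph{Compactification.}
Apply \ref{F1} to the closure of the graph of $\zeta\mapsto L_\zeta$ in $(\mathbb P^1)^k\times\mathrm{Gr}(n,\cW)$.
We obtain a smooth projective variety $Y$ that contains $\C^k$ as a dense Zariski-open set, such that the maps $\zeta_i\colon Y\to\mathbb P^1$ and $L\colon Y\to\mathrm{Gr}(n,\cW)$ are holomorphic.
By continuity, $L$ is Lagrangian at every point.
By Lemma~\ref{lem:exact}, the sequence~\eqref{eq:complex} is an exact sequence of holomorphic vector bundles $\cN,\cC^0,\cC^1,\dots$ on~$Y$.

Write $d\zeta=d\zeta_1\wedge\dots\wedge d\zeta_k$.
On $\C^k$ consider the holomorphic $\cN^*$-valued $k$-form
\[
\sigma=g(\zeta)\,d\zeta\otimes\varepsilon|_{\cN}.
\]
Let $e$ be a holomorphic frame of $\cN$ near a point of~$Y$.
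On $\C^k$ we have $e=\varepsilon(e)\psi(\zeta)$, so $|\varepsilon(e)|=\|e\|/\|\psi(\zeta)\|$.
By the hypothesis and the change of variables formula, the coefficient of $\sigma(e)$ in local coordinates is locally square-integrable.
By~\ref{F2}, $\sigma$ extends holomorphically to~$Y$.

\emph{The functional.}
Let $\cA^q(\cC^j)$ be the space of smooth $(0,q)$-forms on $Y$ with values in~$\cC^j$.
These spaces form a double complex with total differential $\nabla=\dbar+(-1)^qD$.
Exact sequences of vector bundles split smoothly, so the rows, augmented by $\cA^q(\cN)$, are exact.
By~\ref{F3}, every $\nabla$-closed element $c$ of total degree~$k$ can be written as $c=\eta+\nabla\beta$, where $\eta\in\cA^k(\cN)$ is unique modulo $\dbar\cA^{k-1}(\cN)$.
By Stokes' theorem,
\[
\tau(c)=\int_Y\sigma\wedge\eta
\]
is well defined.
It is linear in $c$ and vanishes on $\nabla$-exact elements.

Suppose that $c$ has compact support in~$\C^k$.
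The rows are also exact for forms with compact support in~$\C^k$, so we can choose $\eta$ and $\beta$ with this property.
The components $c^0$ and $\beta^0$ with values in $\cC^0=S$ satisfy $c^0=\eta+\dbar\beta^0$.
Stokes' theorem now gives
\begin{equation}\label{eq:local}
\tau(c)=\int_{\C^k}g(\zeta)\,d\zeta\wedge\varepsilon(c^0).
\end{equation}

\emph{Evaluation.}
Fix $z\in\C^k$, and let $F_z=\nu_1\wedge\dots\wedge\nu_k\wedge\psi(z)$.
This is a holomorphic section of $\cC^k$ on~$Y$.
By~\eqref{eq:chain} and continuity, $DF_z=0$, so $\nabla F_z=0$.
We now replace $F_z$ by a cohomologous element with compact support.

Consider polynomials $\Phi$ in anticommuting symbols $\nu_1,\dots,\nu_k$, with $(0,q)$-forms as coefficients.
We let $1$-forms anticommute with the symbols.
After its coefficients are moved to the left, such a polynomial defines an element $\Phi\,\psi(z)$ of the double complex.
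On $\C^k$, Equation~\eqref{eq:chain} says that
\[
\nabla\bigl(\Phi\,\psi(z)\bigr)=(\delta\Phi)\,\psi(z),\qquad\text{where}\quad\delta=\sum_i\delta_i,\quad\delta_i=\dbar_{\zeta_i}+(z_i-\zeta_i)\nu_i.
\]

Let $\chi$ be a smooth function on $\C$ with compact support that equals $1$ near~$0$.
Put
\[
\chi_i=\chi(\zeta_i-z_i),\qquad f_i=\frac{1-\chi_i}{z_i-\zeta_i},\qquad
\theta_i=\nu_i-\delta_if_i=\chi_i\nu_i+\frac{\dbar\chi_i}{z_i-\zeta_i}.
\]
The function $f_i$ and the coefficients of $\theta_i$ are smooth on $\mathbb P^1$, and hence on~$Y$.
We have $\delta_i\nu_i=\delta_i\theta_i=0$.
For
\[
\Phi=\sum_{i=1}^k(-1)^{i-1}\,\theta_1\cdots\theta_{i-1}\,f_i\,\nu_{i+1}\cdots\nu_k,
\]
it follows that
\[
\delta\Phi=\sum_{i=1}^k\theta_1\cdots\theta_{i-1}(\nu_i-\theta_i)\,\nu_{i+1}\cdots\nu_k=\nu_1\cdots\nu_k-\theta_1\cdots\theta_k.
\]
Thus $F_z-\theta_1\cdots\theta_k\,\psi(z)=\nabla(\Phi\,\psi(z))$ on $\C^k$, and by continuity on~$Y$.
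The product $\theta_1\cdots\theta_k$ has compact support in~$\C^k$, and $\varepsilon(\psi(z))=1$.
By~\eqref{eq:local} and the Cauchy--Pompeiu formula in each variable,
\[
\tau(F_z)=\int_{\C^k}g(\zeta)\,d\zeta\wedge\frac{\dbar\chi_1}{z_1-\zeta_1}\wedge\dots\wedge\frac{\dbar\chi_k}{z_k-\zeta_k}=\pm\bigl(2\pi\sqrt{-1}\bigr)^k g(z),
\]
where the sign depends only on~$k$.

Every linear relation among the vectors $\psi(z)$, $z\in\C^k$, also holds among the sections~$F_z$.
It therefore holds among the numbers~$g(z)$.
So $\psi(z)\mapsto g(z)$ extends to a linear functional on~$S$.
\end{proof}

\subsection{One Group-Fair Solution}
We apply Theorem~\ref{thm:span} to a monomial.
Random coefficients make the integral finite.

\begin{lemma}\label{lem:strict}
Let $(A,M)$ be a parity system, let $x\in P(M)$, and let $H_1,\dots,H_k\subseteq A$ be disjoint.
If $b_i\ge0$ are integers with $x(H_i)>b_i+1$, then some $m\in M$ has $|m\cap H_i|=b_i$ for all~$i$.
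\end{lemma}
\begin{proof}
We may delete the elements outside the sets~$H_i$.
Choose $\alpha\in(0,1)$ with $\alpha\,x(H_i)>b_i+1$ for all~$i$.
Let $t_a$, $a\in A$, be independent and uniform in the complex unit disc, and put $\omega_i=\sum_{a\in H_i}t_a\,u_a\wedge v_a$.
The forms $u_a\wedge v_a$ commute and have square zero.
Therefore
\begin{equation}\label{eq:expand}
\psi(z)=\sum_{m\in M}\ \prod_{a\in m}t_a\ \prod_iz_i^{|m\cap H_i|}\ \xi_m,\qquad\text{where }\xi_m=\bigwedge_{a\in m}(u_a\wedge v_a)\ne0.
\end{equation}

We claim that, for $t$ uniform in the unit disc and all $\xi,\xi'\in S$,
\begin{equation}\label{eq:moment}
\E\,\|\xi+t\xi'\|^{-2\alpha}\le c_\alpha\max(\|\xi\|,\|\xi'\|)^{-2\alpha},
\end{equation}
where $c_\alpha$ depends only on~$\alpha$.
If $\|\xi\|\ge2\|\xi'\|$, this follows from $\|\xi+t\xi'\|\ge\|\xi\|/2$.
Otherwise, projecting onto $\xi'$ gives $\|\xi+t\xi'\|\ge|t-t_0|\,\|\xi'\|$ for some $t_0\in\C$.
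Since $\alpha<1$, the expectation of $|t-t_0|^{-2\alpha}$ is bounded uniformly in~$t_0$.
This proves the claim.

Fix $m\in M$.
Apply \eqref{eq:moment} to \eqref{eq:expand} one variable at a time, keeping the coefficient of $t_a$ if $a\in m$ and the constant term otherwise.
As $\|\psi\|\ge1$, we obtain
\[
\E\,\|\psi(z)\|^{-2}\le\E\,\|\psi(z)\|^{-2\alpha}\le c\prod_i|z_i|^{-2\alpha|m\cap H_i|},
\]
with $c$ independent of $z$ and~$m$.
The same holds for every subset of~$m$, so we may replace $|z_i|$ by $\max(1,|z_i|)$.
Now take the geometric mean of these bounds over a lottery with marginal vector~$x$.
This gives
\[
\E\,\|\psi(z)\|^{-2}\le c\prod_i\max(1,|z_i|)^{-2\alpha x(H_i)}.
\]

Let $g=\prod_iz_i^{b_i}$.
By the choice of $\alpha$, the expectation of $\int|g|^2\|\psi\|^{-2}$ is finite.
Fix values $t_a$ for which the integral is finite.
By Theorem~\ref{thm:span}, the monomial $g$ occurs in~\eqref{eq:expand}, which gives the required solution.
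\end{proof}

\subsection{From Solutions to Lotteries}
\begin{proof}[Proof of Theorem~\ref{thm:unit}]
For each $a\in A$, enlarge $\cV$ by two new basis vectors $e_a,f_a$, and replace $a$ by three elements
\[
a'=(u_a,e_a),\qquad\bar a=(e_a,f_a),\qquad a''=(f_a,v_a).
\]
For a graph, this subdivides each edge twice.
No solution contains $\bar a$ together with $a'$ or~$a''$.
Each $m\in M$ gives the solution $\{a',a'':a\in m\}\cup\{\bar a:a\notin m\}$.
So there is a lottery with marginals $x_a$, $1-x_a$, $x_a$ on $a'$, $\bar a$, $a''$.

Let $N$ be a common multiple of the~$n_i$, and take the direct sum of $N$ copies of this system.
For each $i$, divide the copies into $N/n_i$ \emph{batches} of size~$n_i$.
For each $i$ and each of its batches, add a \emph{dummy} element.
All dummies get the same two new basis vectors, so a solution contains at most one of them.
Extend the lottery by selecting a uniformly random dummy.

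We apply Lemma~\ref{lem:strict} to the following disjoint sets.
\begin{itemize}
\item For each $i$ and each of its batches, take the dummy and all elements $a'$ with $a\in H_i$ in that batch.
This set has mass greater than $b_i+1$, and we ask for $b_i$ elements.
\item For each $a\in A$, take the set of all $N$ copies of $\bar a$, and the set of all $N$ copies of~$a''$.
If $a$ lies in no $H_i$, take also the set of all $N$ copies of~$a'$.
If such a set has mass $\rho>1$, we ask for $\lceil\rho\rceil-2$ elements, and otherwise we omit it.
In either case the solution has at least $\rho-2$ of its elements.
\end{itemize}

Consider the resulting solution.
For each $a$, at least $N-4$ copies contain $\bar a$ or~$a''$.
Call a copy \emph{good} if this holds for all~$a$.
All but at most $4|A|$ copies are good.
For a good copy $j$, let $m_j$ be the set of those $a$ for which $a'$ is selected in that copy.
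For such an $a$, the element $\bar a$ is not selected, so $a''$ is.
Hence the vectors $u_a,v_a$ with $a\in m_j$ are independent, and $m_j\in M$.
For the other copies put $m_j=\varnothing$.

Every $m_j$ has at most $b_i$ elements of~$H_i$.
Let $y$ be the marginal vector of a uniformly random~$m_j$.
Since $a'$ excludes $\bar a$, we have $y_a\le x_a+2/N$.
If $a$ lies in no $H_i$, then also $y_a\ge x_a-O(1/N)$.
Since at most one dummy is used, $y(H_i)=b_i/n_i-O(1/N)$.
Let $N\to\infty$ and pass to a convergent subsequence of these lotteries.
\end{proof}

\section{Individual Fairness}\label{sec:individual}
Theorem~\ref{thm:unit} does not say which members of a group bear the lost unit.
In the weighted problem of Section~\ref{sec:reduction}, it may be the heaviest ones.
We therefore leave the count of the heaviest $\sqrt r$ units of mass free, so that the lost unit carries at most a $1/\sqrt r$ fraction of the positive weight.
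A reserve of light elements then absorbs the fluctuation.
Heavy elements may arrive rarely but in very large numbers, and we control this on a dyadic scale.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \ref{R1} and \ref{R2}, we may assume that every $r_i$ exceeds a large absolute constant and that $\mu_i=r_i+r_i^{1/2}+r_i^{1/3}$.
Fix $w\in\R^A$.
By~\ref{R3}, it suffices to construct a lottery on $\Mgf$ with expected weight at least $w\cdot x^\circ$.
We describe the construction for one group and drop the index~$i$.

\emph{The parts.}
Put
\[
s=\lceil r^{1/2}\rceil,\qquad q=\lceil r^{1/4}\rceil,\qquad h=\lceil\log_2(2q^2s^2)\rceil,\qquad K=hqs.
\]
Then $K=O(r^{3/4}\log r)$, so $K\le r$.
Identify the group with $[0,\mu)$ as in~\ref{R4}.
Choose $J$ so large that $T_{J+1}=[0,s2^{-J})$ lies within one element.
Cut the rest of the interval into the following parts, with parameters $(b,n)$ for Theorem~\ref{thm:unit}:
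\begin{align*}
T_j&=[s2^{-j},\ s2^{1-j})\quad(1\le j\le J), &(b,n)&=(qs-1,\ q2^j),\\
U&=[s,\ s+r-K+1), &(b,n)&=(r-K,\ 1),\\
R&=[s+r-K+1,\ s+r+2), &(b,n)&=(K,\ 1),\\
Z&=[s+r+2,\ \mu).
\end{align*}
Each of $T_1,\dots,T_J,U,R$ has mass exactly $(b+1)/n$, and $x(Z)\ge r^{1/3}-3$.
Normalize $w$ to be nonnegative to the left of $R$ and nonpositive on $R\cup Z$.

Delete $Z$, and apply Theorem~\ref{thm:unit} to the parts $T_1,\dots,T_J,U,R$ of all groups at once.
The elements outside the groups keep their probabilities, and so does the single element~$T_{J+1}$.

\emph{Meeting the quota.}
We trim each outcome in two steps.
First, remove the selected elements of $T_j$ whenever some $T_{j'}$ with $j'\ge j+h$ contains a selected element.
These parts $T_{j'}$ have total mass at most $s2^{1-j-h}$, which bounds the probability of this event.
The expected number of elements removed from $T_j$ is therefore at most
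\[
qs\cdot s2^{1-j-h}\le2^{-j}/q.
\]
The surviving elements of $[0,s)$ lie in at most $h$ parts, so their number $X$ is at most~$K$.
Second, remove $X$ of the $K$ selected elements of~$R$.
The group now has exactly $X+(r-K)+(K-X)=r$ selected elements.

\emph{The expected weight.}
All marginals are at most those of~$x$.
On $T_j$, with $j\le J$, they fall short by at most $2^{1-j}/q$ in total: $2^{-j}/q$ from Theorem~\ref{thm:unit}, and at most as much from trimming.
Every weight in $T_j$ is at most the average of $w$ on $[s2^{-j-1},s2^{-j})$.
So the expected weight lost on all these parts is at most
\[
\sum_{j=1}^J\frac{2^{1-j}/q}{s2^{-j-1}}\int_{s2^{-j-1}}^{s2^{-j}}w\ \le\ \frac{4W^+}{qs}.
\]
On $U$ the marginals fall short by one in total, and every weight there is at most $W^+/s$.
On $R\cup Z$ the function $|w|$ is nondecreasing, and only elements of $R$ are selected.
The expected weight of the group is thus at least
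\[
\Bigl(1-\frac1s-\frac4{qs}\Bigr)W^+-\frac{K+1}{K+1+x(Z)}\,W^-.
\]

We compare the two coefficients with $r/\mu$.
For large $r$,
\[
\frac1s+\frac4{qs}\le r^{-1/2}+4r^{-3/4}\le1-\frac r\mu,
\]
because $1-r/\mu=r^{-1/2}+r^{-2/3}-O(1/r)$.
So the first coefficient is at least $r/\mu$.
Also for large $r$,
\[
\frac{x(Z)}{K+1}\ge\frac{\mu-r}{r},
\]
because the left side is $\Omega(r^{-5/12}/\log r)$ and the right side is $O(r^{-1/2})$.
So the second coefficient is at most $r/\mu$.
By~\eqref{eq:target}, the expected weight of each group is at least its weight under~$x^\circ$.
Outside the groups we have equality, which completes the proof.
\end{proof}

\section{Computational Complexity}\label{sec:complexity}
The proof above is not algorithmic.
For matchings in graphs, a larger surplus of the same order is enough for an efficient construction.

\begin{theorem}\label{thm:alg}
There is an absolute constant $C'$ with the following property.
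Given a graph, a rational point $x$ in its matching polytope, and any number of disjoint groups of edges with $x(G_i)\ge r_i+C'\sqrt{r_i}$ for all~$i$, a stratified lottery for $x$ can be computed in deterministic polynomial time.
\end{theorem}

We use Beck--Fiala rounding~\cite{BF} in the following form.
Let $Q$ be a rational matrix whose columns have $\ell_1$-norm at most~$t$, and let $y$ be a rational point of the unit cube.
Then one can find in polynomial time a $0/1$ vector $y'$ with $\|Q(y'-y)\|_\infty\le t$ that is no worse than $y$ for a given linear objective.
The objective is accommodated by choosing the sign of each step in the usual algorithm.
We write $w_a^+=\max(w_a,0)$.

\begin{lemma}\label{lem:round}
Let $x$ be a rational point in the matching polytope of a multigraph $(V,E)$, and let $w\in\mathbb Q^E$.
Let $H_1,\dots,H_k\subseteq E$ be disjoint, and let $q_i\ge2$ be integers.
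Put $\epsilon_a=1/q_i$ for $a\in H_i$, and $\epsilon_a=0$ for all other edges.
One can find in polynomial time a matching $m$ with $w(m)\ge\sum_a(w_a-2\epsilon_aw_a^+)\,x_a$ and
\[
(1-2/q_i)\,x(H_i)-145q_i\ \le\ |m\cap H_i|\ \le\ x(H_i)+145q_i\qquad\text{for all }i.
\]
\end{lemma}
\begin{proof}
Let $B=\lceil2\log_2(|E|+1)\rceil$, and put $w^\ell_a=w_a-\epsilon_aw_a^+\sum_{j=1}^{\ell}j^{-2}$ for $0\le\ell\le B$.
Write $x$ as a convex combination of at most $|E|+1$ matchings~\cite{GLS}.
Round the coefficients down to multiples of~$2^{-B}$, and give the remainder to the matching of largest $w^B$-weight among them.
We obtain a list of $2^B$ matchings whose average $x^B$ satisfies $w^B\cdot x^B\ge w^B\cdot x$ and $|x^B(H_i)-x(H_i)|\le1$.

For $\ell=B,\dots,1$ we halve the list, which has $2^\ell$ matchings with average~$x^\ell$.
Pair the matchings, and take the disjoint union of the symmetric differences of the pairs.
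It consists of alternating paths and cycles.
Give each occurrence of an edge $a$ the \emph{value} $\epsilon_a/\ell^2$.
Divide each path and cycle into consecutive segments of value in $[3,4)$ and one remainder of value less than~$3$.

Round the values by Beck--Fiala, with one row for each segment and one for each~$H_i$, so that $t=2$.
Delete the occurrences that are rounded to~$1$.
Every segment loses an edge.
The number of deletions in $H_i$ exceeds the total value of $H_i$ by at most~$2$.
We choose the objective so that the deleted $w^{\ell-1}$-weight is at most its fractional counterpart.
Each remaining component meets at most two segments and a remainder, so its value is at most~$11$.

In each component, we keep the edges of one of its two matchings.
We make these choices by Beck--Fiala, starting from $1/2$ in every coordinate and with objective~$w^{\ell-1}$.
Row $i$ counts the edges of $H_i$, divided by $q_i\ell^2$, so we can take $t=11$.
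Together with its common edges, each pair yields one matching.
The average $x^{\ell-1}$ of the new list satisfies $w^{\ell-1}\cdot x^{\ell-1}\ge w^\ell\cdot x^\ell$ and
\[
\Bigl(1-\frac1{q_i\ell^2}\Bigr)x^\ell(H_i)-\frac{24q_i\ell^2}{2^\ell}\ \le\ x^{\ell-1}(H_i)\ \le\ x^\ell(H_i)+\frac{24q_i\ell^2}{2^\ell}.
\]
Since $\sum_\ell\ell^{-2}<2$ and $\sum_\ell\ell^22^{-\ell}=6$, the matching $x^0$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
We first solve the weighted problem in~\ref{R3} for rational~$w$.
For a group with quota~$r$, put $q=\lceil\sqrt r\rceil$ and $K=147q$.
By \ref{R1} and~\ref{R2}, we may assume that $5K\le r$ and $\mu=r+5K$.
As in~\ref{R4}, cut out $U=[0,r-K)$ and $R=[r-K,r+2K)$, and delete the rest of the group.
Normalize $w$ to be nonnegative on $U$ and nonpositive to its right.

Apply Lemma~\ref{lem:round} to the sets $U$ and $R$ of all groups, each with its group's parameter~$q$.
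Both sets have mass at most~$r$, so their counts differ from their masses by at most~$K$.
The matching thus has between $r-2K$ and $r$ edges of~$U$, and at least $2K$ edges of~$R$.
Remove edges of $R$ until exactly $r$ group edges remain.
This does not decrease the weight.
In the lower bound on the weight, the group contributes at least
\[
\Bigl(1-\frac2q\Bigr)W^+-\frac12W^-,
\]
because $R$ is the left half of $[r-K,\mu)$.
Since $1/2\le r/\mu\le1-2/q$, Equation~\eqref{eq:target} shows that we have found $m\in\Mgf$ with $w(m)\ge w\cdot x^\circ$.

To obtain the lottery, we follow Carr and Vempala~\cite{CV}.
Consider the system
\[
w\cdot x^\circ\ge\beta+1,\qquad w(m)\le\beta\quad\text{for all }m\in\Mgf
\]
in the variables $(w,\beta)$.
For every rational point, the procedure above finds a violated inequality.
The ellipsoid method~\cite{GLS} therefore produces an infeasible subsystem of polynomial size.
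By Farkas' lemma, $x^\circ$ is a convex combination of the matchings in this subsystem.
The coefficients can be found by linear programming.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We have shown that, in parity systems with disjoint groups, a surplus of $(1+o(1))\sqrt r$ per group reconciles exact quotas with exactly proportional individual probabilities.
In the worst case, this surplus is needed already for a single group.

Several questions remain.
We do not know whether the mass $r+\sqrt r$ of Theorem~\ref{thm:lower} is sufficient for every~$r$.
For uniform fairness, where all individuals share the cost, the coefficient of $\mu^{-1/2}$ lies between $1/\sqrt2$ and~$1$.
Our proof uses a representation over~$\C$ and does not cover other matroids.
It would also be interesting to reach the optimal coefficient in polynomial time, and to find the right analogue of Theorem~\ref{thm:main} for overlapping groups.

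\end{document}
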